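# STATIONARY STATES UNDER FOLLOWER PRESSURE IN MOONEY–RIVLIN AND OGDEN HYPERELASTICITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the state equation of an implant design problem, in which a three-dimensional hyperelastic body carries a nonconservative follower pressure. We treat compressible Mooney–Rivlin and Ogden materials whose energy grows faster than cubically under biaxial stretch and like a negative power of the volume under compression. For a partly clamped body, every bounded pressure is shown to admit stationary states, that is, weak solutions of both the Euler–Lagrange and the energy-momentum equations. They are homeomorphisms which, together with their inverses, lie in $W^{1,q}$ for all finite $q$. Existence follows from an h-principle: stationary states approximate every orientation-preserving $C^1$ diffeomorphism, with the same boundary values and with the traction of any bounded, continuous, equilibrated stress field. The constructed states are nowhere Lipschitz, and no stability is asserted. Consequently, compactness, partial regularity, and Knops–Stuart uniqueness fail in this class, and the control problem degenerates if energy minimization is replaced by stationarity.

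**Key words.** polyconvex elasticity, follower load, energy-momentum tensor, convex integration, optimal control

**AMS subject classifications.** 74B20, 35D30, 35J57, 49J20

## 1. Introduction.

A facial implant shapes the skin by pressing against the soft tissue beneath it. Lubkoll, Schiela, and Weiser [15] proposed to design such implants by taking the contact pressure as a control and reading the implant off the deformed tissue. Their analysis leaves two basic questions open. First, a spatially varying pressure that follows the deformed surface has in general no potential, so Ball's theory [2] does not show that the state equation is solvable. Second, optimality systems and numerical methods replace energy minimization by first order conditions, and it is unclear how much of the model survives this replacement.

The classical tools for the first question are the implicit function theorem [5, Chapter 6] and global continuation [11]. They need elliptic regularity that is generally unavailable where clamped and free boundaries meet, and they need not reach a prescribed large load.

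Concerning the second question, the Euler–Lagrange equation alone is known to be weak. Müller and Šverák [16] and Székelyhidi [19] constructed quasiconvex and polyconvex integrands, respectively, with nowhere $C^1$ Lipschitz extremals. However, minimizers also satisfy the energy-momentum equation, which comes from variations of the reference configuration [3, 4]. Solutions of both equations are called *stationary*, and there is substantial evidence for their rigidity. The second equation underlies the uniqueness theorems of Knops and Stuart [14] and Taheri [20]. For strictly polyconvex energies it excludes the $T_N$ configurations used in [16, 19]; see [7, 12]. For a class of conformally invariant planar energies it gives smoothness outside a discrete set [10]. The negative results in the literature concern high-dimensional targets (see the survey in [10, section 1.1]) or discontinuous, cavitating deformations [18].

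In this work we show that stationary homeomorphisms obey an h-principle for standard three-dimensional materials. These include the Mooney–Rivlin law with power-type volume term analyzed in [15, section 4]. Within this solution class both questions are answered: every bounded pressure has stationary states, but the pressure places no restriction on their outer shape.

The proof uses no $T_N$ configuration. It exploits strongly flattened states, in which the reference normal and the deformed normal of an interface become almost independent. This decouples the jump conditions of the two conservation laws. The general scheme of removing a defect by oscillations is due to Nash [17] and, for stresses, to De Lellis and Székelyhidi [8]. Wiedemann [22] used it as an existence method. We also use in-approximations as in [16], unbounded laminates as in [9, 13], and symmetric divergence-free oscillations as in [6].

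Section 2 describes the model. Section 3 states the h-principle and reduces it to an algebraic proposition, which is proved in section 4. Section 5 treats follower pressures and the control problem.

**Notation.** $\mathbb M^3_+$ and $\mathbb S^3$ are the $3\times3$ matrices with positive determinant and the symmetric ones. We write $J=\det F$, $\operatorname{cof}F=JF^{-T}$, and $(a\otimes n)v=(n\cdot v)a$. The orthogonal projection onto $n^\perp$ is $\Pi_n$. Throughout, $\Omega\subset\mathbb R^3$ is a bounded connected Lipschitz domain with outer normal $N$.

## 2. Modeling.

**2.1. Stresses and deformations.** The energy of a deformation is $\mathcal E(\varphi)=\int_\Omega W(\nabla\varphi)\,dx$. The Kirchhoff stress and the energy-momentum tensor are
$$\hat\tau(F)=W'(F)F^T,\qquad \hat\Sigma(F)=W(F)I-F^TW'(F).$$
For frame-indifferent isotropic $W$ both are symmetric, and $F^TW'(F)=R^T\hat\tau(F)R$, where $R$ is the rotation in the polar decomposition of $F$.

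Let $\mathcal H$ be the class of homeomorphisms $\varphi:\overline\Omega\to\varphi(\overline\Omega)$ with $\det\nabla\varphi>0$ a.e. and
$$\varphi\in W^{1,q}(\Omega),\quad \varphi^{-1}\in W^{1,q}(\varphi(\Omega)),\quad 1/\det\nabla\varphi\in L^q(\Omega)\qquad\text{for all }q<\infty .$$

**2.2. Forward problem: Follower pressure.** The boundary is partitioned into measurable sets $\Gamma_d$ (clamped), $\Gamma_t$ (free skin), and $\Gamma_c$ (loaded by the pressure $g$). Equilibrium means that $\varphi=\mathrm{id}$ on $\Gamma_d$ and
$$\int_\Omega W'(\nabla\varphi):\nabla v\,dx=-\int_{\Gamma_c}g\,v\cdot(\operatorname{cof}\nabla\varphi)N\,ds \tag{1}$$
for all $v\in C^1(\overline\Omega;\mathbb R^3)$ vanishing on $\Gamma_d$. Since $(\operatorname{cof}\nabla\varphi)N$ involves only tangential derivatives, the right-hand side is defined whenever the trace of $\varphi$ is Lipschitz.

We call a solution $\varphi\in\mathcal H$ with Lipschitz trace a *stationary state* if, in addition,
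$$\int_\Omega\hat\Sigma(\nabla\varphi):\nabla v\,dx=0 \tag{2}$$
for all such $v$ with $v\cdot N=0$ on $\partial\Omega$. This includes stationarity under frictionless sliding along the implant. For smooth solutions (2) follows from (1). For weak solutions it is an additional condition.

**2.3. Inverse problem.** Given a desired skin position $\varphi_{\rm ref}$ and $\alpha>0$, the problem proposed in [15] is to minimize
$$\tfrac12\|\varphi-\varphi_{\rm ref}\|^2_{L^2(\Gamma_t)}+\tfrac\alpha2\|g\|^2_{L^2(\Gamma_c)} \tag{3}$$
over pressures $g\ge0$ and corresponding states.

## 3. Existence of stationary states.

We first collect the assumptions on the material and the data.

*Assumption* 3.1. $W(F)=W_0(F)+\Psi(\det F)$ with $W_0\in C^1(\mathbb M^3_+)$ and $\Psi\in C^1(0,\infty)$. Put $\tau_0(F)=W_0'(F)F^T$. There are $p>3$, $r\ge1$, and $k,c_1,c_2,C>0$ such that the following hold.

1. $W_0(QFR)=W_0(F)$ for all $Q,R\in SO(3)$.
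2. $|W_0(F)|+|\tau_0(F)|\le C(1+|F|^p)$.
3. If $s_i\to\infty$ and $\mathbb M^3_+\ni F_i\to D=\operatorname{diag}(1,1,0)$, then $s_i^{-p}W_0(s_iF_i)\to c_1$ and $s_i^{-p}\tau_0(s_iF_i)\to\frac p2c_1D$.
4. $t^{k+1}\Psi'(t)\to-c_2$ as $t\to0$, and $|\Psi'(t)|\le Ct^{r-1}$ for $t\ge1$.

*Remark* 3.1. The Mooney–Rivlin energy
$$W(F)=a_1|F|^2+a_2|\operatorname{cof}F|^2+a_3J^2+a_4J^{-k},\qquad a_i,k>0, \tag{4}$$
satisfies the assumption with $p=4$. More generally, let $W_0$ be a finite positive combination of the Ogden terms $\sum_i\lambda_i^{\beta}$ and $\sum_{i<j}(\lambda_i\lambda_j)^{\beta'}$, where $\lambda_i$ are the principal stretches and $\beta,\beta'\ge1$. Then items 1–3 hold with $p$ the largest of the numbers $\beta$ and $2\beta'$, provided $p>3$.

*Assumption* 3.2. $\varphi_0$ is an orientation-preserving $C^1$ diffeomorphism of a neighborhood of $\overline\Omega$ onto its image. The field $S_0:\Omega\to\mathbb R^{3\times3}$ is bounded and continuous, $\operatorname{div}S_0=0$ weakly, and $S_0\nabla\varphi_0^T$ is symmetric.

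No constitutive relation between $\varphi_0$ and $S_0$ is assumed.

**THEOREM 3.1.** *Let Assumptions 3.1 and 3.2 hold. For every sufficiently large $M$ and every $\varepsilon>0$ there is $\varphi\in\mathcal H$ with the following properties.*

(i) *$\varphi=\varphi_0$ on $\partial\Omega$ and $\|\varphi-\varphi_0\|_\infty<\varepsilon$. For each $q<\infty$, the $L^q$ norms of $\nabla\varphi$ and $1/\det\nabla\varphi$ are bounded independently of $\varepsilon$.*

(ii) *For all $v\in C^1(\overline\Omega;\mathbb R^3)$,*
$$\int_\Omega\big(W'(\nabla\varphi)-S_0\big):\nabla v\,dx=0,\qquad \int_\Omega\big(\hat\Sigma(\nabla\varphi)-MI\big):\nabla v\,dx=0 .$$

(iii) $\mathcal E(\varphi)=M|\Omega|+\frac13\int_\Omega S_0:\nabla\varphi_0\,dx$.

(iv) *$\nabla\varphi$ is essentially unbounded on every ball in $\Omega$.*

The proof requires two lemmas and a proposition.

**3.1. Laminates.** A *state* is a triple $P=(F,\tau,\Sigma)\in\mathbb M^3_+\times\mathbb S^3\times\mathbb S^3$. Two states $P_\pm$ are *compatible* if, for some $a$ and some $n\ne0$,
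$$F_+-F_-=a\otimes n,\qquad \tau_+F_+^{-T}n=\tau_-F_-^{-T}n,\qquad \Sigma_+n=\Sigma_-n. \tag{5}$$
Along the segment between them $J$ is affine and $(\operatorname{cof}F)n$ is constant. It follows that $\tau F^{-T}n$ is constant as well.

A *splitting* writes a state as a convex combination of two compatible states. A *laminate* is a finite tree of splittings, whose leaves carry the resulting probability weights. For a set $\mathcal U$ of states, $\mathcal U^{lc}$ is the set of roots of laminates with leaves in $\mathcal U$. It contains all segments of these laminates.

If $\mathcal U$ is open, so is $\mathcal U^{lc}$. Indeed, the maps
$$(F,\tau,\Sigma)\mapsto(GF,\ G\tau G^T+JT_1,\ \Sigma+\Sigma_1),\qquad G\in\mathbb M^3_+,\quad T_1,\Sigma_1\in\mathbb S^3,$$
preserve splittings, and those near the identity move a given state onto a whole neighborhood.

To a diffeomorphism $\varphi$, a Cauchy stress $T$ on its image, and a field $\Sigma$ on its domain we associate the field of states
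$$P[\varphi,T,\Sigma]=\big(\nabla\varphi,\ (\det\nabla\varphi)\,T\circ\varphi,\ \Sigma\big).$$

**LEMMA 3.2.** *Consider a laminate with root $(F,\tau,\Sigma)$, leaves $P_l$, and weights $w_l$, whose segments lie in an open set $\mathcal W$. Let $B_1$ be the unit ball and $\epsilon>0$. There are a smooth diffeomorphism $\psi$ of $B_1$, equal to the identity near $\partial B_1$, and divergence-free fields $\Theta\in C_c^\infty(FB_1;\mathbb S^3)$, $\Xi\in C_c^\infty(B_1;\mathbb S^3)$ with the following property. The field $P[F\psi,\tau/J+\Theta,\Sigma+\Xi]$ takes values in $\mathcal W$, and it equals $P_l$ on disjoint open sets of measure at least $(1-\epsilon)w_l|B_1|$.*

*Proof.* It suffices to treat one splitting. The general case follows by inserting rescaled copies into finitely many disjoint balls on which the state is constant.

Write the segment as $(F+ta\otimes n,\tau+t\dot\tau,\Sigma+tH)$ with $t_-\le t\le t_+$ and $t_-<0<t_+$. Put $\nu=F^{-T}n$ and $b=a\cdot\nu$. By (5), $Hn=0$, and the Cauchy stress along the segment is
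$$\frac\tau J+\frac t{1+bt}H',\qquad H'=\frac{\dot\tau-b\tau}J,\qquad H'\nu=0.$$

Let $Kv=n\times v$ and $\tilde H=|n|^{-4}K^THK$. For a scalar function $\zeta$, the field
$$(\mathcal D\zeta)_{ij}=\epsilon_{ikl}\,\epsilon_{jmo}\,\tilde H_{lo}\,\partial_k\partial_m\zeta$$
is symmetric and divergence-free. It equals $H$ wherever $\nabla^2\zeta=n\otimes n$. Define $\mathcal D'$ in the same way from $H'$ and $\nu$.

Choose a smooth periodic $h$ with $h''\in[t_-,t_+]$, such that $h''=t_\pm$ on intervals filling almost the prescribed proportions of a period. Let $\eta\in C_c^\infty(B_1;[0,1])$ equal $1$ on a ball of radius close to $1$. Evaluating $h$ and its derivatives at $\Lambda x\cdot n$, set
$$\varphi(x)=Fx+\Lambda^{-1}\eta h'a,\qquad \zeta_1=\Lambda^{-2}\eta h,\qquad \zeta_2\circ\varphi=\Lambda^{-2}\big(\eta h+\tfrac b2\eta^2h'^2\big).$$
With $t=\eta h''$ we have $\nabla\varphi=F+ta\otimes n+O(\Lambda^{-1})$. For large $\Lambda$ the map $\varphi$ is thus a proper local diffeomorphism of $\mathbb R^3$, hence a diffeomorphism.

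Since $(F+ta\otimes n)^{-T}n=\nu/(1+bt)$, the leading term of $(\nabla\zeta_2)\circ\varphi$ is $\Lambda^{-1}\eta h'\nu$. The remainder is $\Lambda^{-2}$ times a smooth function of $(x,\Lambda x\cdot n,\Lambda^{-1})$, periodic in its second argument. Therefore
$$\nabla^2\zeta_1=t\,n\otimes n+O(\Lambda^{-1}),\qquad(\nabla^2\zeta_2)\circ\varphi=\frac t{1+bt}\,\nu\otimes\nu+O(\Lambda^{-1}).$$
All errors vanish where $\eta\equiv1$. Take $\psi=F^{-1}\varphi$, $\Xi=\mathcal D\zeta_1$, and $\Theta=\mathcal D'\zeta_2$. □

**3.2. Reduction of the defect.** The *defect* of a state is
$$(A,B)=(\tau-\hat\tau(F),\ \Sigma-\hat\Sigma(F)),$$
and we put $\varrho=\frac13\operatorname{tr}A$. We keep the defect in the narrow open cone
$$|A-\varrho I|+|B|<\gamma\varrho. \tag{6}$$
Call a pair $(A,B)$ *$F$-singular* if $A\nu=0$ and $BF^T\nu=0$ for some $\nu\neq0$. Two states with the same $F$ are compatible precisely if their stresses differ by such a pair.

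**LEMMA 3.3.** *Let $\gamma\le\frac12$. A state satisfying (6) is the root of a laminate with constant $F$ whose leaves have defects $\varrho(A_l,B_l)$, where each $(A_l,B_l)$ is $F$-singular and*
$$|A_l-\tfrac32\Pi_{\nu_l}|+|B_l|\le C\gamma$$
*for some unit vector $\nu_l$. The constant $C$ is universal.*

*Proof.* Normalize $\varrho=1$. In an eigenbasis of $B$, split its eigenvalues by
$$(b_1,b_2,b_3)=\tfrac12(2b_1,0,b_3)+\tfrac12(0,2b_2,b_3),$$
and split each part once more in the same way. This leaves $B=b\,m\otimes m$ with $|m|=1$ and $|b|\le4\gamma$.

Choose an orthonormal basis $e_0,e_1,e_2$ with $e_0\parallel A^{-1/2}Fm$, and put $f_i=A^{1/2}e_i$. Then $f_0\parallel Fm$ and $|f_i-e_i|\le C\gamma$. Write $(x_0,x_1,x_2;y)$ for the pair $(\sum x_if_i\otimes f_i,\ y\,m\otimes m)$. It is $F$-singular if $x_1=0$, or $x_2=0$, or $x_0=y=0$. Hence the following are splittings:
$$\begin{aligned}(1,1,1;b)&=\tfrac12(\tfrac32,\tfrac12,1;2b)+\tfrac12(\tfrac12,\tfrac32,1;0),\\ (\tfrac32,\tfrac12,1;2b)&=\tfrac13(\tfrac32,\tfrac32,0;2b)+\tfrac23(\tfrac32,0,\tfrac32;2b),\\ (\tfrac12,\tfrac32,1;0)&=\tfrac13(\tfrac32,\tfrac32,0;0)+\tfrac23(0,\tfrac32,\tfrac32;0).\end{aligned}$$
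The four leaves have the asserted form. □

An $F$-singular defect can be concentrated on a small volume fraction, where it becomes large. The main step is to absorb almost all of this large defect. For $s\ge1$ define
$$\pi_s(F,\tau,\Sigma)=\big(s^{-1}F,\ c_2s^{-p}J^{-k},\ s^{-p}\tau,\ s^{-p}\Sigma\big),\qquad \mathcal F=\{(0,0,\tfrac32\Pi_\nu,0):|\nu|=1\}.$$
Given $C_0$ and $\gamma$, let $\mathcal U(s,\theta)$ be the open set of states satisfying (6), $\varrho<\theta s^p$, and
$$|F|<C_0s,\qquad c_2J^{-k}<C_0s^p,\qquad J^r<s. \tag{7}$$

**PROPOSITION 3.4.** *Under Assumption 3.1 there are $\delta\in(0,\frac12]$ and $C_0\ge1$ such that the following hold for all $\gamma,\theta\in(0,1)$.*

(a) *There is $s(\gamma,\theta)$ such that, for $s\ge s(\gamma,\theta)$, every state $P$ with $\operatorname{dist}(\pi_sP,\mathcal F)\le\delta$ and $(C_0J)^r<s$ belongs to $\mathcal U(s,\theta)^{lc}$.*

(b) *For every compact set of pairs $(F,\tau)\in\mathbb M^3_+\times\mathbb S^3$ and all sufficiently large $s$, the states $(F,\tau,s^pI)$ belong to $\mathcal U(s,\theta)^{lc}$.*

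It is essential that $\delta$ and $C_0$ do not depend on $\theta$. We postpone the proof to section 4.

**3.3. Proof of Theorem 3.1.** We construct the solution in stages, at geometrically increasing scales $s_j$. The total defect will decrease faster than any power of $s_j$.

*Choice of constants.* Fix $\gamma\le\frac12$ such that $C\gamma\le\delta/2$ in Lemma 3.3. By Assumption 3.1, the bounds (7) imply $|\hat\tau(F)|+|\hat\Sigma(F)|\le Cs^p$. We can therefore fix $L\ge\max(2,C_0^r)$ such that
$$|\pi_{Ls}P|\le\delta/2\qquad\text{for all }P\in\mathcal U(s,1),\ s\ge1. \tag{8}$$

Write $M=s_0^p$ and $s_j=L^js_0$. For large $M$ there are $\theta_j\le\theta_0=\frac1{20}$ with $\theta_j\to0$ and $s_j\ge s(\gamma,\theta_j)$. Put
$$\mathcal U_j=\mathcal U(s_j,\theta_j),\qquad\mathcal W_j=\mathcal U_j^{lc},\qquad d_j=\begin{cases}\varrho/s_j^p&\text{on }\mathcal U_j,\\1&\text{on }\mathcal W_j\setminus\mathcal U_j.\end{cases}$$
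Since $F,J,\tau,\Sigma$ are affine along splittings, (7) holds on $\mathcal W_j$ with $s=s_j$, and
$$|A|+|B|\le Cs_j^p\,d_j\quad\text{on }\mathcal W_j. \tag{9}$$

*Refinement of a single state.* Let $P\in\mathcal U_j$ have defect $(A,B)$. Let $Z$ have the same $F$ and defect $\theta_{j+1}(A,B)$. Then $Z\in\mathcal U_j\cap\mathcal U_{j+1}$ and $d_{j+1}(Z)\le\theta_{j+1}d_j(P)$.

Applied to the remaining part of the defect, Lemma 3.3 splits $P$ into the states $Z+(1-\theta_{j+1})\varrho\,(0,A_l,B_l)$. Each of these splits into $Z$ and
$$Y_l=Z+s_{j+1}^p(0,A_l,B_l).$$
The total weight of the $Y_l$ is positive and at most $\varrho/s_{j+1}^p\le d_j(P)$. By (8) and Proposition 3.4(a), each $Y_l$ splits further into states in $\mathcal U_{j+1}$.

A state in $\mathcal W_j\setminus\mathcal U_j$ is first split into states in $\mathcal U_j$, which are then treated as above. Hence $\mathcal W_j\subset\mathcal W_{j+1}$. Define
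$$f(P,P')=\theta_{j+1}^{-1}d_{j+1}(P')+\min(1,|F'-F|).$$
Since $f\le2$ when $P'\in\mathcal U_{j+1}$, every $P\in\mathcal W_j$ is the root of a laminate with leaves $P'_l\in\mathcal U_{j+1}$ and
$$\sum_lw_lf(P,P'_l)\le3d_j(P). \tag{10}$$

We also record that some leaf has $|F'|>cs_{j+1}$, with a fixed $c>0$. Indeed, $\operatorname{tr}\tau\ge2s_{j+1}^p$ at $Y_l$, so $\operatorname{tr}\hat\tau(F')\ge s_{j+1}^p$ at some leaf. On the other hand $\operatorname{tr}\hat\tau(F')\le C(1+|F'|^p+s_{j+1})$, because $\Psi'$ is negative near zero.

*Refinement of a field.* Define $T_0$ on $\omega=\varphi_0(\Omega)$ by $S_0=(T_0\circ\varphi_0)\operatorname{cof}\nabla\varphi_0$, and let $\Sigma_0=MI$. By Proposition 3.4(b), $P_0=P[\varphi_0,T_0,\Sigma_0]$ takes values in $\mathcal W_0$ for large $M$.

Suppose that $P_j=P[\varphi_j,T_j,\Sigma_j]$ is continuous with values in $\mathcal W_j$. For $x_0\in\Omega$, apply Lemma 3.2 to the laminate just constructed for $P_j(x_0)$, with $\mathcal W=\mathcal W_{j+1}$. On a small ball $B_R(x_0)$ and its image, replace the three fields by
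$$\varphi_j\Big(x_0+R\psi\big(\tfrac{x-x_0}R\big)\Big),\qquad T_j(y)+\Theta\big(\tfrac{y-\varphi_j(x_0)}R\big),\qquad\Sigma_j(x)+\Xi\big(\tfrac{x-x_0}R\big).$$
For small $R$ the second perturbation is supported in $\varphi_j(B_R(x_0))$. As $R\to0$, the new field of states $P'$, rescaled to $B_1$, converges uniformly to the field of Lemma 3.2. It therefore takes values in $\mathcal W_{j+1}$.

Let $x_0$ be a Lebesgue point of the positive function $d_j(P_j)$. If $\epsilon$ in Lemma 3.2 is small, (10) gives
$$\int_{B_R(x_0)}f(P_j,P')\le4\int_{B_R(x_0)}d_j(P_j)$$
for all small $R$. By Vitali's covering theorem, finitely many disjoint balls of this kind cover $\Omega$ up to a set of arbitrarily small measure. Modifying the fields on these balls gives $P_{j+1}$. Since $f$ is bounded, we can achieve
$$\int_Of(P_j,P_{j+1})\le5\int_Od_j(P_j) \tag{11}$$
for $O=\Omega$ and, by avoiding their boundaries, for any finitely many prescribed balls $O\subset\Omega$. Taking the radii small also gives $\|\varphi_{j+1}-\varphi_j\|_\infty<2^{-j-1}\varepsilon$.

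Each $\varphi_j$ is a $C^1$ diffeomorphism onto $\omega$ that equals $\varphi_0$ near $\partial\Omega$. The fields $T_j-T_0$ and $\Sigma_j-MI$ are smooth, divergence-free, and compactly supported.

*Passage to the limit.* Put $F_j=\nabla\varphi_j$, $J_j=\det F_j$, and $E_j=\int_\Omega d_j(P_j)$. By (11),
$$E_{j+1}\le5\theta_{j+1}E_j,\qquad\int_\Omega\min(1,|F_{j+1}-F_j|)\le5E_j.$$
Since $\theta_j\to0$, the series $\sum s_j^\beta E_j^{1/q}$ converges for all $\beta$ and $q$, with a bound independent of $\varepsilon$.

By (7), the increments of $F_j$ and $1/J_j$ are at most $Cs_j^\beta\min(1,|F_{j+1}-F_j|)$ for a fixed $\beta$. Thus, for every finite $q$, we have $\varphi_j\to\varphi$ in $W^{1,q}$ and $1/J_j\to1/\det\nabla\varphi$ in $L^q$. This proves (i).

The integrals $\int_\omega|\nabla\varphi_j^{-1}|^q=\int_\Omega|F_j^{-1}|^qJ_j$ are bounded. A subsequence of the inverses therefore converges uniformly to an inverse of $\varphi$, and $\varphi\in\mathcal H$.

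By (9), the defects tend to zero in every $L^q$. The constitutive functions grow polynomially in $|F|$ and $1/J$. Hence
$$\Sigma_j\to\hat\Sigma(\nabla\varphi),\qquad S_j:=(T_j\circ\varphi_j)\operatorname{cof}F_j\to W'(\nabla\varphi)$$
in every $L^q$. For $v\in C^1(\overline\Omega;\mathbb R^3)$ we have $\int_\Omega(\Sigma_j-MI):\nabla v=0$ and
$$\int_\Omega S_j:\nabla v=\int_\omega T_0:\nabla(v\circ\varphi_j^{-1})=\int_\omega T_0:\nabla(v\circ\varphi_0^{-1})=\int_\Omega S_0:\nabla v .$$
The middle equality holds because $\operatorname{div}T_0=0$ and the two test functions agree near $\partial\omega$. This proves (ii). Testing the first identity of (ii) with $\varphi$, by density, and the second with $v(x)=x$ gives (iii).

*Local unboundedness.* List a countable base of balls in $\Omega$, each ball occurring infinitely often. At stage $j$, arrange that one of the modified balls lies inside the $j$th listed ball. It contains a ball $O_j$ on which $P_{j+1}\in\mathcal U_{j+1}$ and $|F_{j+1}|>cs_{j+1}$. Impose (11) on $O_j$ at all later stages. Summation gives
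$$\int_{O_j}\min(1,|\nabla\varphi-F_{j+1}|)\le10\theta_{j+1}|O_j|\le\tfrac12|O_j|.$$
So $|\nabla\varphi|>cs_{j+1}-1$ on a subset of $O_j$ of positive measure, which proves (iv). □

## 4. The membrane limit.

We now prove Proposition 3.4 by passing to the limit $s\to\infty$. A *limit state* is a quadruple $X=(F,z,\tau,\Sigma)$ with $\det F=0$, $z\ge0$, and $\tau,\Sigma\in\mathbb S^3$. We use two kinds of *limit splitting* of $X$ into $X_\pm$.

(S) With weights $\frac12$,
$$X_\pm=\big((I\mp a\otimes\nu)F,\ z,\ \tau\pm H,\ \Sigma\big),$$
where $\nu\ne0$, $a\cdot\nu=0$, $H\in\mathbb S^3$, and $H\nu=0$.

(L) With positive weights $w_\pm$, the matrices $F,\tau,\Sigma$ are the averages of $F_\pm,\tau_\pm,\Sigma_\pm$. There are unit vectors $\nu,n$, vectors $a_\pm\perp\nu$, and *volume ratios* $\kappa_\pm\ge0$ with average $1$ such that
$$F^T\nu=0,\quad F_\pm=F+a_\pm\otimes n,\quad\Sigma_\pm n=\Sigma n,\quad\tau_\pm\nu=\kappa_\pm\tau\nu,\quad\kappa_\pm^kz_\pm=z.$$
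If $\kappa_\pm=0$, we require $z_\pm>0$.

In (S) both volume ratios are $1$. In (L), the normal $n$ can be chosen independently of $\nu$. This freedom rests on the following *tilting observation*. Given a unit vector $e$, a vector $v\neq0$, and $\Lambda>0$, there is $a\perp e$ with $|a|\le\Lambda$ such that
$$v_\pm=(I\pm e\otimes a)v\quad\text{satisfy}\quad|\Pi_ev_\pm|\le\tfrac2\Lambda|e\cdot v_\pm|. \tag{12}$$
Take $a=0$ if $v$ already satisfies the inequality, and $a=\Lambda\Pi_ev/|\Pi_ev|$ otherwise.

**LEMMA 4.1.** *Let $s_i\to\infty$ and $\pi_{s_i}P_i\to X$. Suppose $X$ is the root of a finite tree of limit splittings in which the product of the volume ratios along each branch is at most $\bar\kappa$. Then, for large $i$, $P_i$ is the root of a laminate whose leaves $P'$ satisfy $J'\le(\bar\kappa+o(1))J_i$ and have $\pi_{s_i}P'$ within $o(1)$ of the leaves of that tree.*

*Proof.* By induction it suffices to treat one limit splitting. For (S), the same formula, with $s_i^pH$ in place of $H$, is a splitting of $P_i$ with normal $F_i^T\nu$.

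For (L), let $(\tilde F,\tilde z,\tilde\tau,\tilde\Sigma)=\pi_{s_i}P_i$, and note that (5) is invariant under this rescaling. Apply (12) with $e=\nu$, $v=\tilde F^{-T}n$, and $\Lambda=|\tilde F^T\nu|^{-1/2}\to\infty$. Split $\tilde F$ into $(I\mp a\otimes\nu)\tilde F$ at fixed stresses. This preserves the determinant and changes $\tilde F$ by $o(1)$. We may therefore assume that
$$\tilde F^T\tilde\nu=\chi n,\qquad|\tilde\nu|=1,\quad\tilde\nu\to\nu,\quad0\ne\chi\to0.$$

If both ratios are positive, put $\tilde\kappa_\pm=\kappa_\pm$. If, say, $\kappa_-=0$, then $z=z_+=0$. In that case put $\tilde\kappa_-=(\tilde z/z_-)^{1/k}$ and choose $\tilde\kappa_+$ so that the average is $1$. Define
$$\begin{aligned}\tilde F_\pm&=\tilde F+\big(\Pi_{\tilde\nu}a_\pm+(\tilde\kappa_\pm-1)\chi\tilde\nu\big)\otimes n,\\ \tilde\tau_\pm&=\tilde\kappa_\pm\tilde\tau+\Pi_{\tilde\nu}(\tau_\pm-\kappa_\pm\tau)\Pi_{\tilde\nu},\\ \tilde\Sigma_\pm&=\tilde\Sigma+\Sigma_\pm-\Sigma .\end{aligned}$$
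Then $\det\tilde F_\pm=\tilde\kappa_\pm\det\tilde F>0$ and $\tilde F_\pm^{-T}n=\tilde\nu/(\chi\tilde\kappa_\pm)$. Hence (5) holds, the averages are correct, and the rescaled states converge to $X_\pm$. □

We next introduce coordinates adapted to a stretched membrane. Put
$$\mu=1+1/k,\qquad\lambda=1-2/p\in(\tfrac13,1).$$
For a fixed $\vartheta\ge0$, every pair $(\tau,\Sigma)$ has a unique representation
$$\tau=(\sigma-\zeta+\vartheta)I-U,\qquad\Sigma=(\mu\zeta-\lambda\sigma)I+V,\qquad\operatorname{tr}U=\operatorname{tr}V=\sigma. \tag{13}$$
Indeed, taking traces gives a linear system for $(\sigma,\zeta)$ with determinant $3(2\mu+1-3\lambda)>0$.

Let $\ell(\sigma)=(2\sigma/(pc_1))^{1/p}$. A *membrane state* is a limit state with $\zeta=z$, $\sigma>0$, and
$$U=\sigma\,\nu\otimes\nu,\quad V=\sigma\,m\otimes m,\quad FF^T=\ell(\sigma)^2\Pi_\nu,\quad F^TF=\ell(\sigma)^2\Pi_m$$
for some unit vectors $\nu,m$. Call the state *short* if the last two conditions are replaced by
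$$F^T\nu=0,\qquad Fm=0,\qquad|F|\le\ell(\sigma).$$
A short state splits into membrane states. To see this, write $F=l_1f_1\otimes n_1+l_2f_2\otimes n_2$ with orthonormal bases $f_i$ of $\nu^\perp$ and $n_i$ of $m^\perp$. Then split each $l_i$ into $\pm\ell(\sigma)$ by (L), keeping $z$ and the stresses fixed.

A limit state is *$C$-resolvable* if it is the root of a finite tree of limit splittings such that all leaves are membrane states with $|F|+z\le C$, and the product of the volume ratios along each branch is at most $C$. This notion depends on $\vartheta$.

Let $\mathcal O$ be the open set of pairs $(\tau,\Sigma)$ whose coordinates for $\vartheta=0$ satisfy $U>0$, $V>0$, and $0<\zeta<\sigma$.

**LEMMA 4.2.** *For every compact $\mathcal K\subset\mathcal O$ there are $\epsilon_0\in(0,1]$ and $C$ such that $(0,z,\tau,\Sigma)$ is $C$-resolvable whenever $(\tau,\Sigma)\in\mathcal K$, $0\le z\le\epsilon_0$, and $0<\vartheta\le\epsilon_0$.*

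*Proof.* For small $\epsilon_0$ we have $U,V>0$ and $\max(z,\vartheta)<\zeta$. Moreover, $t:=\sigma-\zeta+\vartheta$ is bounded below by a positive constant.

Split the eigenvalues $(u_1,u_2,u_3)$ of $U$ into $(u_1+u_2,0,u_3)$ and $(0,u_1+u_2,u_3)$, and repeat once. Do the same with $V$. These splittings are of type (L) and leave
$$U=\sigma\,\nu_0\otimes\nu_0,\qquad V=\sigma\,m\otimes m.$$

Put $c=(1-\lambda)/(\mu+1-\lambda)\in(0,1)$ and define the affine functions
$$z(\kappa)=\zeta+ct(1-\kappa),\qquad\sigma(\kappa)=z(\kappa)+\kappa t-\vartheta .$$
Then $z(1)=\zeta$ and $\sigma(1)=\sigma$, and $\sigma(\kappa)\ge\zeta-\vartheta>0$ for $\kappa\ge0$. Also, $\mu z(\kappa)+(1-\lambda)\sigma(\kappa)$ is constant.

The function $\kappa^kz(\kappa)$ vanishes at $0$ and at $1+\zeta/(ct)$, and it exceeds $z$ at $1$. It therefore equals $z$ at two points
$$0\le\kappa_-<1<\kappa_+\le1+\zeta/(ct).$$
Let $X_\pm$ be the short states with $F_\pm=0$, $z_\pm=z(\kappa_\pm)$, $\sigma_\pm=\sigma(\kappa_\pm)$, and directions $\nu_0,m$. Choose the weights so that $\kappa_\pm$ have average $1$.

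For a unit vector $\nu\perp\nu_0$ we have $\tau_\pm\nu=\kappa_\pm t\nu=\kappa_\pm\tau\nu$. Also $\Sigma_\pm m=\Sigma m$. This is a splitting of type (L) with $n=m$, and all bounds are uniform on $\mathcal K$. □

To treat $F\ne0$ we must align $F$ exactly with the stresses.

**LEMMA 4.3.** *Let $R,\epsilon>0$. There is $C$ such that the following holds for all $v\ne0$ and $A\in\mathbb S^3$ with $|A|\le R$. Two rounds of branching of the form*
$$(v,A)\to\big((I\pm n\otimes a)v,\ A\pm H\big),$$
*with $n\neq0$, $a\cdot n=0$, $|a||n|\le C$, $H\in\mathbb S^3$, and $Hn=0$, lead to pairs $(v',A')$ satisfying*
$$A'v'=\alpha'v',\qquad|A'-A|\le\epsilon,\qquad|\alpha'-\lambda_{\min}(A)|\le\epsilon.$$

*Proof.* First apply (12), with $H=0$ and $e$ an eigenvector for $\lambda_{\min}(A)$. After normalizing the new $v$,
$$Av=\alpha_0v+hu,\qquad u\perp v,\quad|u|=1,\quad h\ge0,$$
where $h$ and $|\alpha_0-\lambda_{\min}(A)|$ are $O(R/\Lambda)$. If $h=0$ we are done.

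Otherwise, for large $\Lambda$, the intermediate value theorem gives $x$ with $|x|\le2R+1$ and
$$x=u\cdot Au-\alpha_0+h(3x+x^3).$$
Put $n=u+xv$, $\bar\alpha=\alpha_0-hx$, $t=\sqrt h$, and $y=t\big(v-(A-\bar\alpha I)n\big)$. Then $Av=\bar\alpha v+t^2n$, and the equation for $x$ says exactly that $y\cdot n=0$.

With $w=\Pi_nv/|\Pi_nv|^2$, so that $|w|^2=1+x^2$, set
$$a=tw,\qquad H=y\otimes w+w\otimes y-(y\cdot v)\,w\otimes w.$$
We obtain $Hn=0$, $Hv=y$, $|H|\le C(R)t$, and $(I\pm n\otimes a)v=v\pm tn$. Finally,
$$(A\pm H)(v\pm tn)=(\bar\alpha\pm t)(v\pm tn).$$
It remains to take $\Lambda$ large in terms of $R$ and $\epsilon$. □

The lemma can be applied in two ways.

- If $F^Tv=0$ and $A=\tau$, the branchings are realized by (S), with $F_\pm=(I\mp a\otimes n)F$. The relation $F^Tv=0$ persists.
- If $v=F^Tf$ and $A=\Sigma$, they are realized by (L), with $F_\pm=F(I\pm a\otimes n)$ and $z,\tau$ unchanged. The relation $v=F^Tf$ and the kernel of $F^T$ persist.

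In both cases $|F|$ grows by a bounded factor.

**LEMMA 4.4.** *There are $\delta,\vartheta_0,C>0$ such that every limit state within distance $\delta$ of $\mathcal F$ is $C$-resolvable for all $0<\vartheta\le\vartheta_0$.*

*Proof.* By rotation we may work near $(0,0,\frac32\Pi_{e_3},0)$. At this point the coordinates (13) with $\vartheta=0$ satisfy
$$\mu\zeta=(\lambda-\tfrac13)\sigma,\qquad2\sigma-3\zeta=3,\qquad V=\tfrac\sigma3I,\qquad U=\tfrac\zeta2I+\tfrac32e_3\otimes e_3.$$
Its stresses lie in $\mathcal O$. This is where $p>3$ is used.

Split $\tau$ by (S), and then $\Sigma$ by (L), adding and subtracting a fixed small multiple of $e_1\otimes e_3+e_3\otimes e_1$. It now suffices to treat states near $(0,0,Y_0)$, where $Y_0\in\mathcal O$ and both components of $Y_0$ have a negative eigenvalue.

Choose $b>0$ so that these eigenvalues are at most $-3b$ and the closed ball $\mathcal K$ of radius $b$ about $Y_0$ lies in $\mathcal O$. Take $\epsilon_0$ from Lemma 4.2, and let $\vartheta_0\le\epsilon_0$ and $\delta\le\min(\epsilon_0,b/2)$. We shall reach $F=0$ in five operations. Each changes the stresses on the unresolved branches by at most $b/10$, so these stresses stay in $\mathcal K$.

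*Alignment with $\tau$.* Apply Lemma 4.3 to $\tau$ and a nonzero vector in the kernel of $F^T$. On each branch we obtain a unit vector $\nu$ with
$$F^T\nu=0,\qquad\tau\nu=-t\nu,\qquad t\ge b. \tag{14}$$
Write $F=f_1\otimes\xi_1+f_2\otimes\xi_2$, where $f_1,f_2$ is an orthonormal basis of $\nu^\perp$.

*Alignment with $\Sigma$.* If $\xi_1=0$, skip this operation and the next. Otherwise apply Lemma 4.3 to $(\xi_1,\Sigma)$. On each branch (14) still holds, and $n=\xi_1/|\xi_1|$ satisfies $\Sigma n=-t'n$ with $t'\ge b$.

*Removal of $\xi_1$.* Since $z\le t$, there is $\kappa_-\in[0,1)$ with $\kappa_-^k(\vartheta+\kappa_-t)=z$. Choose a unit vector $m\perp\xi_1,\xi_2$ and a weight $\eta\in(0,\frac12]$. Define
$$z_-=\vartheta+\kappa_-t,\qquad\sigma_-=\frac{\mu z_-+t'}\lambda,\qquad F_-=\eta^{-1}f_1\otimes\xi_1+f_2\otimes\xi_2.$$
Let the stresses $Y_-=(\tau_-,\Sigma_-)$ have coordinates $\zeta_-=z_-$, $U_-=\sigma_-\nu\otimes\nu$, and $V_-=\sigma_-m\otimes m$. Then
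$$\tau_-\nu=\kappa_-\tau\nu,\qquad\Sigma_-n=\Sigma n.$$
Giving $X_-$ the weight $\eta$, we obtain a splitting of type (L) whose other branch is
$$F_+=f_2\otimes\xi_2,\quad Y_+=\frac{(\tau,\Sigma)-\eta Y_-}{1-\eta},\quad\kappa_+=\frac{1-\eta\kappa_-}{1-\eta}\in[1,2],\quad z_+=\kappa_+^{-k}z .$$

The stresses $Y_-$ are bounded independently of $\eta$, $\delta$, and $\vartheta$. Fix $\eta$ so small that $|Y_+-(\tau,\Sigma)|\le b/10$. Since $\sigma_-\ge b$ and $|F_-|\le C\delta/\eta$, the state $X_-$ is short once $\delta$ is small.

The state $X_+$ still satisfies (14). Repeat the last two operations for $\xi_2$. The unresolved branches then have $F=0$, $z\le\epsilon_0$, and stresses in $\mathcal K$, so Lemma 4.2 applies. None of the bounds depends on $\vartheta$. □

*Proof of Proposition 3.4.* Take $\delta\le\frac12$ from Lemma 4.4. The pair $(0,I)$ lies in $\mathcal O$, because its coordinates are $\zeta=\frac23\sigma>0$ and $U=V=\frac\sigma3I$. By Lemma 4.2 we may assume that $(0,0,0,I)$ is also $C$-resolvable for all $0<\vartheta\le\vartheta_0$. Put $C_0=C+1$ and $\vartheta=\min(\vartheta_0,\theta/2)$.

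Suppose that (a) or (b) fails along a sequence $P_i$ with $s_i\to\infty$. In both cases $(C_0J_i)^r<s_i$ for large $i$, so $\det(F_i/s_i)\to0$. A subsequence of $\pi_{s_i}P_i$ therefore converges to a $C$-resolvable limit state.

By Lemma 4.1, $P_i$ is the root of a laminate whose leaves satisfy (7) and, after rescaling, approach membrane states. Consider leaves $(F,\tau,\Sigma)$ approaching a membrane state with parameters $z,\sigma,\nu,m$. Items 1 and 3 of Assumption 3.1 and the polar decomposition give
$$s_i^{-p}W_0(F)\to\tfrac2p\sigma,\qquad s_i^{-p}\tau_0(F)\to\sigma\Pi_\nu,\qquad s_i^{-p}F^TW_0'(F)\to\sigma\Pi_m.$$
Item 4 and the bound $J^r<s_i$ give
$$s_i^{-p}J\Psi'(J)\to-z,\qquad s_i^{-p}\Psi(J)\to z/k,$$
also when $z=0$. Consequently
$$s_i^{-p}\hat\tau(F)\to\sigma\Pi_\nu-zI,\qquad s_i^{-p}\hat\Sigma(F)\to(\mu z-\lambda\sigma)I+\sigma\,m\otimes m.$$
Comparison with (13) shows that $s_i^{-p}(A,B)\to(\vartheta I,0)$. Thus all leaves lie in $\mathcal U(s_i,\theta)$ for large $i$, a contradiction. □

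## 5. Follower pressures and the control problem.

To apply Theorem 3.1 we need a stress field that carries the load.

**LEMMA 5.1.** *Let $\omega$ be a bounded connected Lipschitz domain, let $\Gamma\subset\partial\omega$ have positive area, and let $h\in L^\infty(\partial\omega;\mathbb R^3)$. There is a bounded continuous $T:\omega\to\mathbb S^3$ such that*
$$\int_\omega T:\nabla w=\int_{\partial\omega}h\cdot w$$
*for all $w\in C^1(\overline\omega;\mathbb R^3)$ vanishing on $\Gamma$.*

*Proof.* The embedding and trace theorems for functions of bounded deformation [21, 1] give, for such $w$,
$$\|w\|_{L^{3/2}(\omega)}+\|w\|_{L^1(\partial\omega)}\le C\|\nabla w+\nabla w^T\|_{L^1(\omega)}.$$
By the Hahn–Banach theorem, for each $f\in L^3$ there is a symmetric $T$ with
$$\int_\omega T:\nabla w=\int_{\partial\omega}h\cdot w+\int_\omega f\cdot w,\qquad\|T\|_\infty\le C(\|h\|_\infty+\|f\|_3).$$

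Take a locally finite partition of unity $\eta_i\in C_c^\infty(\omega)$ with bounded overlap. Mollify each $\eta_iT$ at a sufficiently small scale and sum. The result $\tilde T$ is continuous, and $\|\tilde T\|_\infty\le C\|T\|_\infty$.

The difference $\tilde T-T$ is a series of compactly supported fields. Together with its divergence, this series converges in $L^3$ and has arbitrarily small norm. Thus $\tilde T$ satisfies the same identity with $f-f_1$ in place of $f$, where $\|f_1\|_3\le\frac12(\|h\|_\infty+\|f\|_3)$.

Start with the data $(h,0)$, repeat with $(0,f_1)$, and continue. The resulting continuous fields form a uniformly convergent series, whose sum has the required properties. □

**THEOREM 5.2.** *Let Assumption 3.1 hold, let $\Gamma_d$ have positive area, and let $g\in L^\infty(\Gamma_c)$. Let $\varphi_0$ be any diffeomorphism as in Assumption 3.2 with $\varphi_0=\mathrm{id}$ on $\Gamma_d$, for example the identity. For every sufficiently large $E$ there are stationary states $\varphi\in\mathcal H$ for the pressure $g$ such that $\mathcal E(\varphi)=E$ and $\varphi=\varphi_0$ on $\partial\Omega$. They can be chosen arbitrarily close to $\varphi_0$ in the uniform norm.*

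*Proof.* Apply Lemma 5.1 on $\omega=\varphi_0(\Omega)$ with $\Gamma=\varphi_0(\Gamma_d)$. Take $h=-(g\circ\varphi_0^{-1})N_\omega$ on $\varphi_0(\Gamma_c)$ and $h=0$ elsewhere, where $N_\omega$ is the outer normal of $\omega$.

The field $S_0=(T\circ\varphi_0)\operatorname{cof}\nabla\varphi_0$ satisfies Assumption 3.2. By change of variables,
$$\int_\Omega S_0:\nabla v=-\int_{\Gamma_c}g\,v\cdot(\operatorname{cof}\nabla\varphi_0)N$$
for all $v$ vanishing on $\Gamma_d$.

Take $\varphi$ from Theorem 3.1, with $M$ determined by (iii). Since $\varphi$ and $\varphi_0$ have the same trace, (1) holds. Moreover $\int_\Omega\hat\Sigma(\nabla\varphi):\nabla v=M\int_{\partial\Omega}v\cdot N$, which gives (2). □

**COROLLARY 5.3.** *In the setting of Theorem 5.2, let $\varphi_{\rm ref}=\varphi_0|_{\Gamma_t}$. For every $\alpha>0$, the minimum of (3) over pressures and their stationary states is zero, and it is attained with $g=0$.*

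*Proof.* Apply Theorem 5.2 with $g=0$. □

Thus the first order conditions (1) and (2) allow every such face to be produced without any pressure.

*Remark* 5.1. Theorem 3.1 has three consequences for stationary points in $\mathcal H$ of the polyconvex energy (4).

- By (iv), they need not be partially regular.
- If $\varphi_0$ is not an equilibrium, letting $\varepsilon\to0$ gives stationary points of fixed energy that converge weakly in every $W^{1,q}$ to a nonequilibrium.
- On a ball with affine boundary values there are stationary homeomorphisms of every sufficiently large energy. Hence the uniqueness theorem of [14] does not extend from classical solutions to stationary points in $\mathcal H$.

*Remark* 5.2. The power barrier in Theorem 3.1 cannot be replaced by the logarithmic one, which is the other choice considered in [15]. If $a_4J^{-k}$ in (4) is replaced by $-a_4\log J$, then $\hat\tau(F)\ge-a_4I$ for all $F$. Take $\varphi_0=\mathrm{id}$ and $S_0=-bI$ with $b>a_4$. Testing (ii) with $\varphi$ would give $\int_\Omega\operatorname{tr}\hat\tau(\nabla\varphi)=-3b|\Omega|$, which is impossible.

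## 6. Conclusion.

Under Assumption 3.1, the follower pressure problem for a partly clamped body has stationary states for all bounded pressures, on Lipschitz domains and without a dead load approximation. The same construction shows that the two first order conditions do not determine the response of the tissue, even when combined with global invertibility and integrability of every finite order. A design model for these materials therefore needs a further selection principle, such as energy minimization.

The results concern homogeneous isotropic materials and states with unbounded gradients. They do not decide whether every follower pressure admits a stable equilibrium, or whether bi-Lipschitz stationary points are partially regular.
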